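# Block symmetrization without a remainder: how long must the blocks be under interlaced mixing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hill (2025a) bounds moments of the largest of $p$ dependent sample means by those of a block multiplier version, plus a remainder built from Gaussian approximations. We determine when the remainder can be deleted, for $\mathcal L_q$ moments and possibly heterogeneous samples with interlaced mixing coefficients $\rho^*(h)\le e^{-r(h)}$. With blocks of length $b$ and a growing number of blocks, a bounded constant is possible if and only if $\ln p=O(r(mb))$ for some fixed $m$. We give an explicit upper bound on the best constant. Whenever this bound is $O(\sqrt{\ln p})$, a multiscale construction matches it up to a squared logarithm for every rate, and up to constants for regular rates. In this range, for $r(h)=h^\gamma$ with $\gamma\ne1/2$ and enough blocks, the best constant has order $1+(\ln p/b^\gamma)^{\min\{1,1/(2\gamma)\}}$. For $\gamma<1/2$, and for polynomial mixing, we also prove that the range cannot be enlarged.

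## 1 Introduction

Let $\{x_t\}_{t=1}^n$ be zero mean random vectors in $\mathbb R^p$, cut into $\mathcal N=n/b$ consecutive blocks of length $b$ with sums $\mathcal S_l=[\mathcal S_l(i)]_{i=1}^p$. Let $\{\varepsilon_l\}$ be iid multipliers. For $q\ge1$ we study the smallest $\mathcal C$ such that

$$
\mathbb E\max_i\Big|\frac1n\sum_{t=1}^n x_{i,t}\Big|^q\le \mathcal C^q\,\mathbb E\max_i\Big|\frac1n\sum_{l=1}^{\mathcal N}\varepsilon_l\mathcal S_l(i)\Big|^q. \tag{1}
$$

Independent data and Rademacher multipliers give $\mathcal C\le2$. For dependent data, Hill (2025a) obtains a version of (1) with a fixed constant and an additive remainder, and leaves sharpness open. Both sides of (1) typically tend to zero, so a vanishing remainder does not make them comparable. We ask what it costs to delete the remainder.

We measure dependence by the maximal correlation $\rho^*(h)$ between sets of observations at distance at least $h$. If $\rho^*(h)\le e^{-r(h)}$, the answer is governed by

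$$
\mathcal K:=\min\Big\{\sqrt{\mathcal N},\ \min_{m\in\mathbb N}\sqrt m\Big(1+\frac{\ln p}{r(mb)}\Big)\Big\}. \tag{2}
$$

We prove three things.

1. For every rate, $\mathcal C$ is bounded exactly when $\mathcal K$ is bounded.
2. If $r$ grows regularly slower or faster than $\sqrt h$, then $\mathcal C$ has the order of $\mathcal K$ whenever $\mathcal K=O(\sqrt{\ln p})$. Under geometric mixing this covers all $(n,b,p)$.
3. For the slower rates and enough blocks, $\mathcal C=o(\mathcal K)$ once $\mathcal K/\sqrt{\ln p}\to\infty$. The restriction in the second statement therefore marks a real change of behavior.

The main contribution is the lower bound. We construct a stationary sequence in which, with probability bounded away from zero, some coordinate is active in each of $H$ blocks. Every possible pattern of activity is so close to an interval that the multiplier sums stay of order $\sqrt H$. The difficulty is to keep two interlaced sets of dates nearly uncorrelated when both see the same long pattern. We arrange that at least one of them always has a much more probable explanation for what it sees.

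The closest earlier arguments are those of Bradley (1992) and Bryc and Smoleński (1993), who use random signs to prove scalar moment inequalities under $\rho^*$-mixing. Our bound $\mathcal C\lesssim\mathcal K$ adapts their idea, together with a maximum norm Poincaré inequality of the kind due to Matoušek (1997). Under $\beta$-mixing, Yu (1994) symmetrizes independent copies of the blocks at the price of a coupling error. Bertail and Portier (2019) use regeneration blocks for Markov chains. For Gaussian approximations and maximal inequalities under strong mixing, see Chang et al. (2024), Hill (2025b) and Dedecker et al. (2026). We know of no earlier matching bounds for $\mathcal C$ in terms of the dimension, block length and mixing rate.

Section 2 contains the bounds. Section 3 derives a maximal moment inequality with no remainder. Proofs are in the appendix.

Throughout $p\ge3$, $q\ge1$ is fixed, and $[J]:=\{1,\dots,J\}$. For a random vector, $\|X\|_q:=(\mathbb E|X|_\infty^q)^{1/q}$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $q$ and the law of $\varepsilon_1$, unless stated otherwise. We write $\delta_1,\delta_2,\dots$ for iid Rademacher variables independent of everything else.

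## 2 Symmetrization

The multipliers are independent of the data and satisfy $\mathbb E\varepsilon_l=0$, $\mathbb E\varepsilon_l^2=1$ and $\mathbb Ee^{\lambda\varepsilon_l}\le e^{\sigma^2\lambda^2/2}$ for some $\sigma$ and all $\lambda$. This includes bounded and Gaussian multipliers.

Let $\rho(X,Y)$ be the supremum of $|\mathrm{corr}(f(X),g(Y))|$ over square integrable functions, with $\rho=0$ if either variable is constant. Define

$$
\rho^*(h):=\sup_{\operatorname{dist}(A,B)\ge h}\rho\big(\{x_t\}_{t\in A},\{x_t\}_{t\in B}\big).
$$

The sets $A$ and $B$ may be interlaced. A *rate* is a non-decreasing function $r:\mathbb N\to[1,\infty)$. From now on $\mathcal C=\mathcal C(n,b,p,r)$ is the smallest constant for which (1) holds for all zero mean samples in $\mathcal L_q$ with $\rho^*(h)\le e^{-r(h)}$ for every $h\ge1$. Stationarity is not required.

### 2.1 Dependence: upper bounds

**Proposition 2.1 (Symmetrization).** *Let $\{x_t\}_{t=1}^n$ be zero mean and in $\mathcal L_q$. Then $\|\sum_tx_t\|_q\lesssim K\|\sum_l\varepsilon_l\mathcal S_l\|_q$ in each of the following cases.*

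*a. $K=\sqrt{\mathcal N}$, under arbitrary dependence.*

*b. $K=\sqrt m\,(1+\ln p/u)$, if $\rho^*(mb)\le e^{-u}$ for some $m\in\mathbb N$ and $u\ge1$.*

*c. $K=(\ln p)^{4/5}u^{-3/5}$, if $\rho^*(b)\le e^{-u}$ and $1\le u\le\sqrt{\ln p}$.*

**Remark 2.1.** No higher moment or variance lower bound is needed, and only one mixing coefficient enters. With $m=1$, bounds (b) and (c) have the same order at $u=\sqrt{\ln p}$. Bound (c) is of smaller order when $u=o(\sqrt{\ln p})$.

### 2.2 Dependence: lower bound

For $H=2^S$ with $S\ge1$, define

$$
a_s:=2^{-s/4}r(2^{s+1}b)^{1/2},\qquad \Gamma(H):=\sqrt H\Big(\sum_{s=0}^{S-1}a_s\Big)^2. \tag{3}
$$

**Proposition 2.2 (Construction).** *Let $r$ be any rate, let $b\ge1$, and suppose*

$$
\ln p\ge336\{\Gamma(H)+H\}. \tag{4}
$$

*There is a strictly stationary, zero mean, $Hb$-dependent sequence in $[-1,1]^p$ whose coordinates are iid two-valued processes, such that $\rho^*(h)\le e^{-r(h)}$ for all $h\ge1$ and*

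$$
\Big\|\sum_{t=1}^{Hb}x_t\Big\|_1\ge\frac H4,\qquad \Big\|\sum_{l=1}^H\varepsilon_l\mathcal S_l\Big\|_q\lesssim\sqrt H .
$$

**Remark 2.2.** By Proposition 2.1.a, the ratio $\sqrt H$ is the largest order possible with $H$ blocks under any dependence. If (1) is to hold for this sequence with a fixed constant and an additive remainder, the remainder must be at least $1-O(H^{-q/2})$ times the left side.

**Remark 2.3.** Since $4\alpha(h)\le\rho^*(h)$, the example also limits symmetrization under strong mixing. It does so under physical dependence as well. The proof represents each coordinate as a function of past iid innovations, with $\mathcal L_q$ coefficients in the sense of Wu (2005) at most $e^{-r(h)/q}$. The coordinates are centered indicators of rare events, so the example does not conflict with Gaussian approximations for bounded data whose variances are bounded below.

### 2.3 The best constant

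Call $r$ *slow* if $r(mh)\le Dm^\gamma r(h)$ for some $D\ge1$, some $\gamma<1/2$ and all $m,h\in\mathbb N$. Call it *fast* if $r(mh)\ge D^{-1}m^\gamma r(h)$ for some $D\ge1$, some $\gamma>1/2$ and all $m,h$. For such rates, constants may also depend on $(\gamma,D)$.

**Theorem 2.3.** *a. For every rate,*

$$
\min\Big\{\frac{\mathcal K}{\ln^2(2\mathcal K)},\sqrt{\ln p}\Big\}\lesssim\mathcal C\lesssim\mathcal K .
$$

*b. If $r$ is slow or fast, then $\mathcal C\gtrsim\min\{\mathcal K,\sqrt{\ln p}\}$. In particular, $\mathcal C\asymp\mathcal K$ whenever $\mathcal K\lesssim\sqrt{\ln p}$.*

**Corollary 2.4.** *Fix a rate $r$, and let $b$ and $p$ depend on $n$.*

*a. Suppose $\mathcal N\to\infty$. Then $\mathcal C=O(1)$ if and only if $\ln p=O(r(mb))$ for some fixed $m$.*

*b. Suppose $r$ is slow and $\mathcal N\ge(\ln p/r(b))^2$. Then $\mathcal C$ has exact order $1+\ln p/r(b)$ if and only if $\ln p=O(r(b)^2)$.*

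**EXAMPLE 1 (Standard rates).** In each row, $\mathcal C\asymp\min\{\sqrt{\mathcal N},K\}$ in the stated range. Constants may depend on $a>0$ and $\gamma>0$. The last column assumes $\mathcal N\to\infty$ and needs no range restriction.

| $r(h)$ | $K$ | Range | $\mathcal C$ bounded iff |
|---|---|---|---|
| $1+a\ln h$ | $1+\ln p/\ln(2b)$ | $\ln p\lesssim\ln^2(2b)$ | $\ln p=O(\ln(2b))$ |
| $h^\gamma$, $\gamma<1/2$ | $1+\ln p/b^\gamma$ | $\ln p\lesssim b^{2\gamma}$ | $\ln p=O(b^\gamma)$ |
| $h^\gamma$, $1/2<\gamma<1$ | $1+(\ln p/b^\gamma)^{1/(2\gamma)}$ | $\ln p\lesssim b^{\gamma/(1-\gamma)}$ | $\ln p=O(b^\gamma)$ |
| $h$ | $1+\sqrt{\ln p/b}$ | all $(n,b,p)$ | $\ln p=O(b)$ |

Up to constants, the inner minimum in (2) is attained at $m=1$ in the first two rows, and at $m=\lceil(\ln p)^{1/\gamma}/b\rceil$ in the last two.

**Remark 2.4.** When $\mathcal N>H$, the lower bound pads the sample of Proposition 2.2 with zeros. Theorem 2.3 therefore concerns heterogeneous samples. If a single constant is required for all $n$, the same bounds, with $\sqrt{\mathcal N}$ deleted from (2), hold within the class of strictly stationary sequences.

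## 3 Application: maximal moment inequality

Given the data, Hoeffding's inequality and a union bound yield

$$
\mathbb E_\delta\max_i\Big|\sum_l\delta_l\mathcal S_l(i)\Big|^q\lesssim(\ln p)^{q/2}\max_i\Big(\sum_l\mathcal S_l^2(i)\Big)^{q/2}.
$$

Proposition 2.1.b with $m=1$ and $u=\max\{1,a\ln p\}$ then proves an inequality of the type in Nemirovski (2000).

**Corollary 3.1.** *Let $\{x_t\}_{t=1}^n$ be zero mean and in $\mathcal L_q$, with $\rho^*(b)\le\min\{e^{-1},p^{-a}\}$ for some $a>0$. Then*

$$
\mathbb E\max_i\Big|\frac1n\sum_tx_{i,t}\Big|^q\lesssim\Big(1+\frac1a\Big)^q\Big(\frac{\ln p}n\Big)^{q/2}\mathbb E\Big(\max_i\frac1n\sum_l\mathcal S_l^2(i)\Big)^{q/2}.
$$

**Remark 3.1.** Under this mixing condition, both remainders and the extra moment in Hill (2025a, Theorem 3.1) can be dropped, at the cost of a larger constant. We do not claim that the block length is optimal for this particular inequality.

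**EXAMPLE 2 (Gaussian factors).** Let $x_t=f_t(z_t)$, where $z_t$ collects countably many independent stationary Gaussian AR(1) processes with coefficients in $[-\phi,\phi]$, $0<\phi<1$. For Gaussian variables, maximal and linear correlation coincide (Kolmogorov and Rozanov, 1960). Summing autocorrelations and bounding the spectral density below gives $\rho^*(h)\le4\phi^h/(1-\phi)^2$. Blocks of length at least a constant times $\ln p$ thus suffice, where the constant depends on $\phi$ but not on $f_t$ or the number of factors.

## 4 Conclusion

Under interlaced mixing, symmetrization with a bounded constant and no remainder holds over the whole class exactly when the mixing bound at a fixed multiple of the block length is polynomially small in $p$, provided the number of blocks grows. In the ranges of Example 1, the loss from shorter blocks is linear in $\ln p/r(b)$ for slow rates and a smaller power of it for fast rates. Two questions remain open. At $r(h)=\sqrt h$ our bounds differ by a squared logarithm. When $\mathcal K\gg\sqrt{\ln p}$, we do not determine the order of $\mathcal C$.

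## A Appendix: omitted proofs

We use three standard facts.

**(F1)** If countably many pairs $(X_j,Y_j)$ are independent, then $\rho(\{X_j\},\{Y_j\})=\sup_j\rho(X_j,Y_j)$. This is the Csáki–Fischer theorem; see Bradley (2005, Theorem 5.1).

**(F2)** For scalars $c_t$ and vectors $v_t$, $\|\sum c_t\delta_tv_t\|_q\le\max|c_t|\,\|\sum\delta_tv_t\|_q$. If $T\subset\mathbb R^N$ is bounded and $\varphi$ is $L$-Lipschitz with $\varphi(0)=0$, then

$$
\mathbb E\sup_{y\in T}\Big|\sum\delta_t\varphi(y_t)\Big|\le2L\,\mathbb E\sup_{y\in T}\Big|\sum\delta_ty_t\Big|.
$$

See Ledoux and Talagrand (1991, Theorems 4.4 and 4.12).

**(F3)** $\mathbb E|\sum c_t\delta_t|\ge(\sum c_t^2/3)^{1/2}$, by Hölder's inequality and the fourth moment.

### A.1 Upper bounds

**Lemma A.1.** *Let $U,V\in\mathcal L_q$ take values in $\mathbb R^d$, with $\mathbb EU=0$ and $\rho(U,V)\le e^{-u}$ for some $u\ge1$. Let $\mathfrak m$ be a median of $|U|_\infty$. Then*

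*a. $\|U\|_q\le\mathfrak m+8q\|U-V\|_q$;*

*b. $\|U\|_q\le160q(1+\ln d/u)\|U-V\|_q$.*

**Proof.** Build a Markov chain $U_0,V_0,U_1,V_1,\dots$ in which $(U_j,V_j)$ and $(U_{j+1},V_j)$ have the law of $(U,V)$. For $R\ge1$ put $\Delta:=|U_0-U_R|_\infty$. Then $\|\Delta\|_q\le2R\|U-V\|_q$. Composing conditional expectations gives $\rho(U_0,U_R)\le e^{-2uR}\le1/4$.

Let $Y:=(|U_0|_\infty-\mathfrak m)_+$ and $Y':=(|U_R|_\infty-\mathfrak m)_+$. Since $\mathbb P(Y>0)\le1/2$,

$$
\mathbb E\min(Y,Y')^q\le\mathbb E(YY')^{q/2}\le(\mathbb EY^{q/2})^2+\tfrac14\mathbb EY^q\le\tfrac34\mathbb EY^q .
$$

Also $Y\le\min(Y,Y')+\Delta$ and $(3/4)^{1/q}\le1-1/(4q)$. Hence $\|Y\|_q\le4q\|\Delta\|_q$, and in the same way $\mathbb EY\le4\mathbb E\Delta$. Taking $R=1$ proves (a).

For (b) take $R=1+\lceil\ln d/u\rceil$, so that $\rho(U_0,U_R)\le1/(4d)$. Let $W$ be $U_R$ with each coordinate clipped to $[-\mathfrak m,\mathfrak m]$. Then $|U_R-W|_\infty=Y'$ and $|\mathbb EW|_\infty\le\mathbb EY$. Summing over coordinates gives $\mathbb E|\mathbb E[W|U_0]-\mathbb EW|_\infty\le\mathfrak m/4$. Write $U_0=\mathbb E[U_0-W|U_0]+\mathbb E[W|U_0]$ to obtain

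$$
\mathfrak m/2\le\mathbb E|U_0|_\infty\le\mathbb E\Delta+2\mathbb EY+\mathfrak m/4 .
$$

Thus $\mathfrak m\le36\mathbb E\Delta$, and $\|U\|_q\le\mathfrak m+\|Y\|_q\le40q\|\Delta\|_q$. $\mathcal{QED}$.

**Proof of Proposition 2.1.** Let $\varepsilon'$ be an independent copy of $\varepsilon$. By Jensen's inequality,

$$
\mathbb E|\varepsilon_1-\varepsilon_1'|\ \Big\|\sum\delta_l\mathcal S_l\Big\|_q\le\Big\|\sum\delta_l|\varepsilon_l-\varepsilon_l'|\mathcal S_l\Big\|_q\le2\Big\|\sum\varepsilon_l\mathcal S_l\Big\|_q .
$$

It therefore suffices to treat Rademacher multipliers.

**Claims (a) and (b).** Group the blocks $m$ at a time, allowing a shorter last group, and let $T_j$ be the sum over group $j$. Let $\delta_j'$ be the majority of the signs $\delta_l$ in that group, with ties broken by a fair coin. The $\delta'_j$ are iid Rademacher. By symmetry and (F3), $\mathbb E[\delta_l|\delta']=c_j\delta_j'$ for $l$ in group $j$, where $c_j\ge(3m)^{-1/2}$. Hence (F2) and Jensen's inequality give

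$$
\Big\|\sum\delta_j'T_j\Big\|_q\le\sqrt{3m}\,\Big\|\sum\delta_l\mathcal S_l\Big\|_q. \tag{A.1}
$$

Taking $m=\mathcal N$ proves (a).

For (b), fix $\delta'$. Let $U$ and $V$ be the sums of $T_j$ over odd $j$ with $\delta'_j=1$ and with $\delta_j'=-1$. Their dates are more than $mb$ apart, so Lemma A.1.b yields

$$
\|U+V\|_q\le2\|U\|_q+\|U-V\|_q\lesssim(1+\ln p/u)\|U-V\|_q .
$$

Average the $q$th power over $\delta'$. By Jensen's inequality, adding the even terms to $U-V$ can only increase the resulting norm. Treat even $j$ in the same way and apply (A.1).

**Claim (c).** Separate odd and even blocks as above. It suffices to consider zero mean vectors $X_1,\dots,X_N$ such that any two disjoint subfamilies have maximal correlation at most $e^{-u}$. Replace $X_t$ by $(X_t,-X_t)$, put $\ell:=\ln(2p)$, and normalize $\|\sum\delta_tX_t\|_q=1$. In this proof $C$ and $c$ are positive absolute constants. For a large absolute constant $C_2\ge1$, set

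$$
K=C_2\ell^{4/5}u^{-3/5},\qquad\tau=1/K,\qquad\lambda=\ell/K,\qquad\eta=(\ell^2/K)^{1/3}.
$$

Since $K\ge\sqrt\ell$,

$$
\lambda\tau\le1,\qquad\eta\tau\le1,\qquad\eta\le\sqrt\ell,\qquad\eta^2\tau=\lambda^2/\eta=C_2^{-5/3}u. \tag{A.2}
$$

We must show $\|\sum X_t\|_q\lesssim K$. The plan is to let each half of the sample select a large coordinate by a smoothed rule. If the sum were too large, the two selections would agree more often than mixing permits. Gaussian smoothing of a maximum and interpolation of the soft maximum are standard devices; see Abernethy et al. (2014) and Chernozhukov et al. (2013).

*Step 1: the two selections overlap.* Let $Y_t$ be $X_t$ clipped coordinatewise to $[-\tau,\tau]$. For $w\in\mathbb R^N$ define

$$
\Psi(w):=\ln\sum_i\exp\Big\{\sum_tw_tY_t(i)\Big\},\qquad G_w(i):=\exp\Big\{\sum_tw_tY_t(i)-\Psi(w)\Big\}.
$$

Let $g_t$ be iid standard normal. Define probability vectors

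$$
\begin{aligned}
\mu_\delta&:=\mathbb E_gG_w&&\text{with }w_t=\lambda(1+\delta_t)+\eta\sqrt{1+\delta_t}\,g_t,\\
\nu_\delta&:=\mathbb E_gG_w&&\text{with }w_t=\lambda(1+\delta_t)+\eta g_t .
\end{aligned}
$$

Let $\nu_0$ be the second vector with $\delta=0$. Note that $\mu_\delta$ depends on the data only through $\{X_t:\delta_t=1\}$.

Differentiation shows that $F(z):=e^{z_i}/\sum_je^{z_j}$ satisfies $\sum_{j,k}|\partial_{jk}F|\le6F$. Interpolate linearly between the covariance matrices of $\sum_tw_tY_t$ in the two definitions. Their difference is $\eta^2\sum_t\delta_tY_tY_t^\top$. By Gaussian integration by parts, the derivative of $\ln\mathbb E_gF$ is at most three times the largest absolute entry of this matrix. Thus

$$
\max_i\Big|\ln\frac{\nu_\delta(i)}{\mu_\delta(i)}\Big|\le3\eta^2\max_{j,k}\Big|\sum_t\delta_tY_t(j)Y_t(k)\Big|. \tag{A.3}
$$

Use $4yy'=(y+y')^2-(y-y')^2$ and apply (F2), first to the square on $[-2\tau,2\tau]$ and then to the clipping. The right side of (A.3) has expectation at most $C\eta^2\tau$.

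Now put $w_t=\lambda+\eta g_t$ and $w'=w+\lambda\delta$. The relative entropy $\mathrm{KL}(G_w\|G_{w'})$ equals $\Psi(w')-\Psi(w)-\lambda\delta\cdot\nabla\Psi(w)$, and the last term has mean zero. Joint convexity of relative entropy and convexity of $\Psi$ give

$$
\mathbb E\,\mathrm{KL}(\nu_0\|\nu_\delta)\le\mathbb E[\Psi(w')-\Psi(w)]\le\lambda\sum_t\mathbb E[\delta_t\partial_t\Psi(w')]. \tag{A.4}
$$

The derivatives $\partial_t^2\Psi$ and $\partial_t^3\Psi$ are central moments of $Y_t(i)$ under $G_w$, so $|\partial_t^3\Psi|\le2\tau\partial_t^2\Psi$. Let $v_t$ be $\partial_t^2\Psi$ evaluated at $w'$ with its $t$th entry replaced by zero. If that entry is $y$ instead, the second derivative lies between $e^{-2\tau|y|}v_t$ and $e^{2\tau|y|}v_t$. Integrate over $(\delta_t,g_t)$ and use (A.2) to get

$$
\mathbb E[\delta_t\partial_t\Psi(w')]\le C\lambda\,\mathbb Ev_t,\qquad\mathbb E[\operatorname{sign}(g_t)\partial_t\Psi(w')]\ge c\eta\,\mathbb Ev_t .
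$$

Since $\nabla\Psi$ is an average of the vectors $(Y_t(i))_t$, we have $\sum_t\operatorname{sign}(g_t)\partial_t\Psi\le|\sum_t\operatorname{sign}(g_t)Y_t|_\infty$. The latter has mean at most $2$ by (F2). Hence (A.4) is at most $C\lambda^2/\eta$.

Define $\mathcal D:=-\ln\sum_i\sqrt{\mu_\delta(i)\mu_{-\delta}(i)}\ge0$. Jensen's inequality gives $2\mathcal D\le\mathrm{KL}(\nu_0\|\mu_\delta)+\mathrm{KL}(\nu_0\|\mu_{-\delta})$. By (A.2)–(A.4), $\mathbb E\mathcal D\le u/40$ if $C_2$ is large enough. Markov's inequality now lets us fix one sign vector $\delta$ for which, with expectations over the data only,

$$
\mathbb E\mathcal D\le u/10,\qquad\Big\|\sum\delta_tX_t\Big\|_q\le2. \tag{A.5}
$$

*Step 2: a large maximum prevents overlap.* Let $A:=\{t:\delta_t=1\}$, $U:=\sum_{t\in A}X_t$ and $V:=\sum_{t\notin A}X_t$. Let $\mathfrak m$ be a median of $|U|_\infty$, and put $\bar\mu:=\mathbb E\mu_{-\delta}$.

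Draw $\lceil100e^{2u}\rceil$ coordinates from $\bar\mu$, independently of each other and of the data. By Lemma A.1.b and (A.5), the largest $|U(i)|$ among them has mean at most $C$. The draws hit any set of $\bar\mu$-measure above $e^{-2u}/100$ with probability at least $1/2$. So for an absolute constant $C_0$, with probability at least $19/20$,

$$
\bar\mu\{i:U(i)\ge C_0\}\le e^{-2u}/100. \tag{A.6}
$$

By (F3) and the normalization, $\max_i\sum_{t\in A}X_t(i)^2\le35^2$ with probability at least $19/20$. Let $\Omega$ be the intersection of these two events with $\{|U|_\infty\ge\mathfrak m\}$. It is determined by $\{X_t\}_{t\in A}$, and $\mathbb P(\Omega)\ge2/5$.

On $\Omega$, clipping changes each $U(i)$ by at most $35^2K$. Moreover $|\sum_{t\in A}g_tY_t|_\infty\le35\sqrt{22\ell}$, except with $g$-probability at most $2e^{-10\ell}$. Outside that exceptional event, each score $\sum_tw_tY_t(i)$ in the definition of $\mu_\delta$ is within $C\ell$ of $2\lambda U(i)$.

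Suppose $\mathfrak m>C_1K$ for a sufficiently large absolute constant $C_1$. Every coordinate with $U(i)<C_0$ then scores at least $11\ell$ below the maximum. Hence, on $\Omega$,

$$
\mu_\delta\{i:U(i)<C_0\}\le3e^{-10\ell}\le e^{-2u}/100 .
$$

Together with (A.6), this gives $\sum_i\sqrt{\mu_\delta(i)\bar\mu(i)}\le e^{-u}/5$ on $\Omega$. Apply the correlation bound to $\mathbf 1_\Omega\sqrt{\mu_\delta(i)}$ and $\sqrt{\mu_{-\delta}(i)}$, sum over $i$, and use Cauchy–Schwarz:

$$
\mathbb E[\mathbf 1_\Omega e^{-\mathcal D}]\le\tfrac15e^{-u}\mathbb P(\Omega)+e^{-u}\sqrt{\mathbb P(\Omega)}\le1.8\,e^{-u}\mathbb P(\Omega).
$$

But Jensen's inequality and (A.5) give $\mathbb E[e^{-\mathcal D}|\Omega]\ge e^{-u/4}>1.8e^{-u}$, a contradiction. Therefore $\mathfrak m\le C_1K$. Lemma A.1.a and (A.5) yield $\|U+V\|_q\lesssim K$. $\mathcal{QED}$.

### A.2 The construction

For a random subset $\xi$ of a finite set, and disjoint sets $A$ and $B$, let $\kappa(\xi;A,B)$ be the least $\kappa\ge0$ such that

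$$
\mathbb E|f(\xi\cap A)g(\xi\cap B)|\le\kappa\,\|f(\xi\cap A)\|_2\,\|g(\xi\cap B)\|_2
$$

whenever $f(\emptyset)=g(\emptyset)=0$.

**Lemma A.2.** *a. If $\zeta$ is a random set independent of $\xi$, then $\kappa(\xi\cap\zeta;A,B)\le\kappa(\xi;A,B)$.*

*b. If $\mathbb P(\xi\ne\emptyset)\le\pi\le1/2$, then $\rho(\xi\cap A,\xi\cap B)\le2\{\kappa(\xi;A,B)+\pi\}$.*

**Proof.** For (a), condition on $\zeta$, note that $f(\cdot\cap\zeta)$ and $g(\cdot\cap\zeta)$ vanish at $\emptyset$, and then apply Cauchy–Schwarz in $\zeta$.

For (b), subtract constants so that $f(\emptyset)=g(\emptyset)=0$. Then $(\mathbb Ef)^2\le\pi\mathbb Ef^2$, and likewise for $g$. So $|\mathrm{cov}(f,g)|\le(\kappa+\pi)\|f\|_2\|g\|_2$, and each variance is at least half the second moment. $\mathcal{QED}$.

We next build a random set at a single scale. Let $J=kM$ with integers $1\le k\le M$. Split $[J]$ into consecutive batches $I_1,\dots,I_M$ of size $k$, and put $I_a=\emptyset$ for $a>M$. For $j\ge0$ define

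$$
\Phi_j(L):=\sum_{a\le j}(3/2)^{j-a}|L\cap I_a|,
$$

$$
\mathfrak L_j:=\{L\subset[J]:\ \Phi_j(L)\le2k,\ \ I_a\subset L\text{ for all }a>j\}.
$$

A member of $\mathfrak L_j$ consists of everything to the right of batch $j$, together with a few points in batches $a\le j$, which we call *stragglers*. The exponential weights, and the step below of keeping the lighter side of a partition, are borrowed from the tenure game of Spencer (1994).

**Lemma A.3.** *For every $u\ge1$ there is a random set $\xi$ with values in $\bigcup_j\mathfrak L_j$ such that $\kappa(\xi;A,B)\le e^{-u}$ for all disjoint $A,B\subset[J]$, and*

$$
\mathbb P(\xi=[J])\ge e^{-14(Mu+J)}.
$$

**Proof.** We have $\mathfrak L_0=\{[J]\}$. Also $\mathfrak L_{3M}=\{\emptyset\}$, because $(3/2)^{2M}>2k$. Bound $\mathbf 1\{\Phi_j\le2k\}$ by $e^{2k-\Phi_j}$ and use $(3/2)^i\ge1+i/2$ to get

$$
|\mathfrak L_j|\le e^{2k}\prod_{i\ge0}(1+e^{-1-i/2})^k\le e^{3k}.
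$$

Set $\Lambda:=4e^{2u+3k}$. Let $(\theta,\xi)$ take the value $(j,L)$ with probability proportional to $\Lambda^j$, for $0\le j\le3M$ and $L\in\mathfrak L_j$. The normalizing constant is at most

$$
(3M+1)e^{3k}\Lambda^{3M}\le e^{14(Mu+J)},
$$

which proves the probability bound.

Fix disjoint $A$ and $B$. Define

$$
E_A:=\{\theta<3M,\ \Phi_{\theta+1}(\xi\cap A)\le2k\},
$$

and define $E_B$ in the same way. If $L\in\mathfrak L_j$, then $\Phi_{j+1}(L)\le\frac32\cdot2k+k=4k$. Since $\Phi_{j+1}$ is additive, $\{\xi\ne\emptyset\}\subset E_A\cup E_B$.

For an outcome $(j,L)$ in $E_A$, put

$$
L':=(L\cap A)\cup\bigcup_{a>j+1}I_a .
$$

Then $L'\in\mathfrak L_{j+1}$ and $L'\cap A=L\cap A$. The map $(j,L)\mapsto(j+1,L')$ is at most $e^{3k}$-to-one and multiplies probability by $\Lambda$. Therefore

$$
\mathbb P(E_A\mid\xi\cap A)\le e^{3k}/\Lambda=e^{-2u}/4,
$$

and the same holds for $B$. For $f$ and $g$ vanishing at $\emptyset$, it follows that

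$$
\mathbb E|fg|\le\|f\mathbf 1_{E_A}\|_2\|g\|_2+\|f\|_2\|g\mathbf 1_{E_B}\|_2\le e^{-u}\|f\|_2\|g\|_2.\qquad\mathcal{QED}.
$$

**Proof of Proposition 2.2.**

*Step 1: definition.* An *$s$-cell* is an integer interval $((c-1)2^s,c2^s]$ with index $c\in\mathbb Z$. For $0\le s<S$, the set $[H]$ contains $J_s:=H/2^s$ such cells. With $a_s$ as in (3), put $w_s:=a_s/\sum_{s'<S}a_{s'}$. Let $k_s$ be the largest power of two not exceeding $\max\{1,w_s\sqrt{J_s}\}$. Set

$$
M_s:=J_s/k_s,\qquad u_s:=r(2^{s+1}b)+2\le3r(2^{s+1}b).
$$

Then $k_s\le M_s\le2\sqrt{J_s}/w_s$, and

$$
\sum_sM_su_s\le6\Gamma(H),\qquad\sum_sJ_s\le2H,\qquad\sum_s2^{s/2}k_s\le4\sqrt H. \tag{A.7}
$$

Independently for each $s$, apply Lemma A.3 with $(k_s,M_s,u_s)$, and let $\xi_s\subset[H]$ be the union of the $s$-cells indexed by the resulting set. Independently again, let $\zeta=[H]$ with probability $\pi:=p^{-3/4}/b$ and $\zeta=\emptyset$ otherwise. Define

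$$
\xi:=\zeta\cap\xi_0\cap\dots\cap\xi_{S-1}.
$$

The last term of (3) shows $\Gamma(H)\ge r(Hb)$. Hence (4) and (A.7) imply

$$
\mathbb P(\xi=[H])\ge\pi p^{-1/4}=\frac1{pb},\qquad\pi\le e^{-r(Hb)-2},\qquad Hb\pi\le\frac12. \tag{A.8}
$$

Take iid copies $\xi^{i,v}$ of $\xi$ for $i\in[p]$ and $v\in\mathbb Z$. Define

$$
y_{i,t}:=\mathbf 1\{t=v+bl\text{ for some }v\in\mathbb Z\text{ and }l\in\xi^{i,v}\},\qquad x_{i,t}:=y_{i,t}-\mathbb Ey_{i,t}.
$$

This sequence is strictly stationary and $Hb$-dependent, and its coordinates are iid two-valued processes. The variable $y_{i,t}$ depends only on the $\xi^{i,v}$ with $t-Hb\le v<t$. Resampling one of these changes it with probability at most $2\pi\le e^{-r(Hb)}$, which gives the bound in Remark 2.3.

*Step 2: mixing.* Let $A,B\subset[H]$ be nonempty and at distance $d\ge1$. Choose $s<S$ with $2^s\le d<2^{s+1}$. No $s$-cell meets both sets, so Lemma A.3 gives $\kappa(\xi_s;A,B)\le e^{-u_s}$. By Lemma A.2 and (A.8),

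$$
\rho(\xi\cap A,\xi\cap B)\le2(e^{-u_s}+\pi)\le4e^{-u_s}\le e^{-r(db)}.
$$

Now let $A,B\subset\mathbb Z$ be at distance at least $h$. The observations dated in $A$ depend on $\xi^{i,v}$ only through its intersection with $A_v:=\{l\in[H]:v+bl\in A\}$, and likewise for $B$. If $A_v$ and $B_v$ are nonempty, their distance $d$ satisfies $db\ge h$. Thus (F1) gives $\rho^*(h)\le e^{-r(h)}$.

*Step 3: the sample sum.* By (A.8), with probability at least $1-e^{-1}$ one of the $pb$ sets $\xi^{i,v}$ with $-b<v\le0$ equals $[H]$. For that $i$, $\sum_{t=1}^{Hb}y_{i,t}\ge H$. Also $b\,\mathbb Ey_{i,t}\le Hb\pi\le1/2$, so centering subtracts at most $H/2$. This proves the first inequality.

*Step 4: multiplier sums of one pattern.* Put $\varepsilon_l:=0$ for $l\notin[H]$, and define

$$
\Xi:=\max_L\max_{z\in\mathbb Z}\Big|\sum_{l\in L}\varepsilon_{l+z}\Big|,
$$

where $L$ runs over all possible values of $\xi$. We claim $\|\Xi\|_q\lesssim\sqrt H$.

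A nonempty value has the form $L=\bigcap_sL_s$. Here $L_s$ is the union of an interval $(f_s,H]$ and of straggler $s$-cells in $[1,f_s]$. Let $f_s^*:=\max_{s'\le s}f_{s'}$ and $f^*_{-1}:=0$. On the interval $(f^*_{s-1},f^*_s]$:

- every $L_{s'}$ with $s'<s$ is full;
- $L_s$ contains only points of its stragglers;
- every $L_{s'}$ with $s'>s$ is the restriction of a union of $s$-cells.

Hence $L$ is a disjoint union of $(f^*_{S-1},H]$ and at most one subinterval of each straggler of each $L_s$.

Let $Z_{s,c}$ be the largest value of $|\sum_{l\in I}\varepsilon_l|$ over subintervals $I$ of the $c$th $s$-cell. Let $W_s^2$ be the largest sum of $Z_{s,c}^2$ over $k_s$ consecutive indices $c$. After a shift by $z$, the $c$th cell is covered by the cells with indices $c+\lfloor z/2^s\rfloor$ and $c+\lfloor z/2^s\rfloor+1$. For a member of $\mathfrak L_j$, batch $j-i$ contains at most $2k_s(2/3)^i$ stragglers. Cauchy–Schwarz within each batch gives

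$$
\Xi\le Z_{S,1}+\sum_{s<S}2W_s\sum_{i\ge0}\sqrt{2k_s(2/3)^i}\le Z_{S,1}+16\sum_{s<S}\sqrt{k_s}\,W_s. \tag{A.9}
$$

Doob's inequality for exponentials of partial sums gives $\mathbb P(Z_{s,c}^2>8\sigma^22^sy)\le2e^{-y}$. Therefore $\|Z_{S,1}\|_q\lesssim\sqrt H$ and $\mathbb E\exp\{Z_{s,c}^2/(16\sigma^22^s)\}\le3$. Distinct $s$-cells are independent, and at most $J_s$ windows matter in $W_s$. A union bound yields

$$
\mathbb P\big(W_s^2>16\sigma^22^s(k_s\ln3+\ln J_s+y)\big)\le e^{-y}.
$$

So $\sqrt{k_s}\|W_s\|_q\lesssim2^{s/2}(k_s+\ln J_s)$. The claim follows from (A.7), (A.9) and $\sum_{s<S}2^{s/2}(S-s)\lesssim\sqrt H$.

*Step 5: all coordinates.* Only shifts with $|v|<Hb$ affect the dates $1,\dots,Hb$. Let $N_i$ be the number of these shifts for which $\xi^{i,v}\ne\emptyset$. The date $v+bl$ lies in block $l+\lceil v/b\rceil$. So the multiplier sum of $y_{i,\cdot}$ is at most $\Xi$ in absolute value if $N_i\le1$. In all cases it is at most $N_i\sum_l|\varepsilon_l|$.

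With $\mu:=2Hp^{-3/4}\le1$, we have $\mathbb P(N_i\ge j)\le\mu^j/j!$. Hence

$$
\mathbb E\Big[\max_iN_i^q\mathbf 1\{N_i\ge2\}\Big(\sum_l|\varepsilon_l|\Big)^q\Big]\lesssim p\mu^2H^q=4H^{q+2}p^{-1/2}\lesssim1,
$$

where the last step uses $p\ge e^{336H}$. Centering contributes at most $|\sum_l\varepsilon_l|/2$. Combining these bounds with Step 4 gives $\|\sum_l\varepsilon_l\mathcal S_l\|_q\lesssim\sqrt H$. $\mathcal{QED}$.

### A.3 The best constant

**Proof of Theorem 2.3.** The upper bound is Proposition 2.1.a,b.

For the lower bounds, (2) implies $r(mb)\le2\sqrt m\ln p/\mathcal K$ for all $m\le\mathcal K^2/4$. So if $H=2^S\le\mathcal K^2/4$, then $a_s^2\le3\ln p/\mathcal K$ for every $s<S$. Consequently

$$
\Gamma(H)\le3Q\sqrt H\,\frac{\ln p}{\mathcal K},\qquad Q:=4\log_2^2(2\mathcal K). \tag{A.10}
$$

If $r$ is slow, then $a_s\le\sqrt D\,2^{-(1/4-\gamma/2)s}a_0$. If $r$ is fast, then $a_s\le\sqrt D\,2^{-(\gamma/2-1/4)(S-1-s)}a_{S-1}$. In both cases (A.10) holds with a constant $Q\ge1$ that depends only on $(\gamma,D)$.

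Let $H\ge2$ be the largest power of two such that

$$
\sqrt H\le\min\Big\{\frac{\mathcal K}{2016\,Q},\sqrt{\frac{\ln p}{672}}\Big\}.
$$

Then $H\le\mathcal K^2/4\le\mathcal N$, and (4) holds. Take the sequence from Proposition 2.2 and set $x_t=0$ for $t>Hb$. This gives $\mathcal C\gtrsim\sqrt H\gtrsim\min\{\mathcal K/Q,\sqrt{\ln p}\}$.

If no such $H$ exists, that minimum is bounded by an absolute constant. A sample with a single nonzero observation then suffices, since it gives $\mathcal C\ge1/\|\varepsilon_1\|_q$. $\mathcal{QED}$.

**Proof of Corollary 2.4.**

**Claim (a).** We have $\mathcal K\le1+\ln p$. If $\mathcal K\to\infty$ along a subsequence, then $\ln p\to\infty$ along it too, and Theorem 2.3.a gives $\mathcal C\to\infty$. So $\mathcal C$ is bounded if and only if $\mathcal K$ is.

The stated condition bounds $\mathcal K$ by (2). Conversely, suppose $\mathcal K\le K_0$. Once $\mathcal N>K_0^2$, some $m'\le K_0^2$ satisfies $\ln p\le K_0r(m'b)$. By monotonicity of $r$, the condition holds with $m=\lceil K_0^2\rceil$.

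**Claim (b).** Slowness gives $\sqrt m/r(mb)\ge1/(Dr(b))$ for all $m$. With the assumption on $\mathcal N$, this yields $\mathcal K\asymp1+\ln p/r(b)$.

If $\ln p=O(r(b)^2)$, then $\mathcal K=O(\sqrt{\ln p})$ and Theorem 2.3.b applies. Otherwise $r(b)^2/\ln p\to0$ along a subsequence. Along it, Proposition 2.1.c gives

$$
\mathcal C/\mathcal K\lesssim\big(r(b)^2/\ln p\big)^{1/5}\to0.\qquad\mathcal{QED}.
$$
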